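# One-dimensional persistence of properly immersed minimal surfaces in $\mathbb R^3$, with applications to feature vectors of porous structures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Topology, Persistence Rank Function, Minimal Surfaces, Porous Structures

## Abstract

Haar coefficients of the persistence rank function have been used to classify porous structures modelled on triply periodic minimal surfaces (TPMSs). We ask what minimality forces on this descriptor. For every connected, properly immersed minimal surface in $\mathbb R^3$, with the Euclidean distance, we prove that no one-dimensional class of the Vietoris–Rips or Čech filtration is born at a positive scale. No periodicity, curvature bound or finiteness of topology is assumed. The result extends to closed sets that meet every plane and obey the maximum principle of minimal surfaces, and it has a converse for unions of two congruent copies. For a connected embedded TPMS with orientable quotient of genus $g$, the one-dimensional rank function of a growing cubic window, taken per unit cell, converges to that of exactly $2g-2$ bars starting at zero. Hence the limit of the $N^2$ Haar coefficients lies in a fixed subspace of dimension at most $2N-1$. Moreover, uncountably many pairwise non-similar TPMSs near the gyroid have the same limit.

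## 1. Introduction

Persistent homology records the scales at which loops in a shape appear and disappear. A loop can be present from the start, like a curve around the neck of a catenoid. It can also appear late, when two separate parts of the shape come within reach of each other. The persistence rank function (PRF) has two arguments in order to record both events [1].

Dong, Hu, Zhou and Lin [2] reflect the PRF across the diagonal and expand it in the tensor Haar basis. They apply the resulting feature vector to the one-dimensional Vietoris–Rips barcodes of cubes cut from nodal approximations of TPMSs. Nine surface types are classified with 81.6% accuracy, after the 1024 coordinates have been reduced to nine.

Their method treats the input as an arbitrary point cloud, although the surfaces being modelled satisfy a differential equation. This suggests a question: *what does the equation $H=0$ force on the barcode, and how much of the surface can the feature vector retain?*

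A local observation points to the answer. A late loop should start where the distance between two sheets has a local minimum, and the maximum principle forbids a strict minimum between minimal sheets. On an unbounded surface, however, the smallest gap need not be attained. The difficulty is real: in $\mathbb R^n$ with $n\ge4$, connected unions of minimal hypersurfaces can acquire loops from infinity (Section 5).

**Our contribution:** We prove that, for a connected, properly immersed minimal surface in $\mathbb R^3$, every loop in a metric neighbourhood of any radius can be deformed into the surface within that neighbourhood. All one-dimensional classes are therefore born at zero. The theorem covers a larger class of closed sets that meet every plane, and a converse characterizes this class. For connected embedded TPMSs we find the form of the one-dimensional feature vector in the limit of large windows, and we show that this limit does not determine the surface.

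## 2. Related Work

We first review results on births, and then the facts about minimal and periodic surfaces closest to ours.

**Births in dimension one:** For geodesic spaces, one-dimensional Rips classes are born at zero [3, 4]. This does not apply here, since the Euclidean distance on a nonplanar minimal surface is not geodesic. Goričan and Virk [5] show that births in a compact metric space lie in the closure of the set of local minimum values of the distance. They also note that this can fail without compactness. Ermolenko and Snopov [6] study porosity and persistent homology of TPMSs.

**Maximum principles:** The local observation above goes back to Frankel [7]. Its Morse-theoretic form for mean convex domains is developed in [8, 9]. In a periodic setting, where infima are attained, these ideas already indicate our first theorem.

For unbounded surfaces, Hoffman and Meeks [10] proved that disjoint, connected, properly immersed minimal surfaces in $\mathbb R^3$ are parallel planes. This is the zero-dimensional counterpart of our result. Frohman and Meeks [11] proved surjectivity on fundamental groups from a properly embedded minimal surface to its closed complementary regions, a statement without a scale parameter. Meeks and Rosenberg [12] proved a maximum principle at infinity in complete flat three-manifolds. Versions for varifolds under area growth conditions appear in [13].

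We borrow from [10, 12] the idea of inserting a stable surface between two sheets. Our sheets may be singular, and they lie in a covering of a metric neighbourhood, which is an incomplete flat manifold.

**Large windows:** Limits of persistent Betti numbers per volume are known for stationary point processes [14]. Approximation of ranks over group rings by finite windows is treated in [15]. What is new in Section 6 is the form of the limit for minimal surfaces.

## 3. Feature Vectors and Barrier Sets

This section fixes the descriptor and the class of shapes.

### 3.1. PRF and Haar Coefficients

Homology has coefficients in a fixed field $\mathbb F$. For $S\subset\mathbb R^3$ and $t>0$, put $S^t=\{x:\operatorname{dist}(x,S)<t\}$. The complex $\mathrm{VR}_t(S)$ consists of the finite subsets of diameter less than $t$. The complex $\check C_t(S)$ is the nerve of the open balls of radius $t/2$ centred on $S$.

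The nerve theorem identifies the homology of $\check C_t(S)$ with that of $S^{t/2}$, compatibly with inclusions and translations [16]. Moreover,

$$\check C_t(S)\subset \mathrm{VR}_t(S)\subset \check C_{2t}(S),\tag{1}$$

and the first two complexes have the same edges. We write $K_t$ for either filtration, chosen once and for all.

The PRF and the extended PRF are

$$r_S(s,t)=\operatorname{rank}\big(H_1(K_s(S))\to H_1(K_t(S))\big),\qquad \widetilde r_S(s,t)=r_S(\min\{s,t\},\max\{s,t\}),$$

where $s\le t$ in the first formula. Fix a bound $B>0$ and the first $N$ Haar functions on $[0,1]$, with $N$ a power of two. When $\widetilde r_S$ is integrable, the feature vector of [2] has entries

$$v(S)_{jk}=\int_{[0,1]^2}\widetilde r_S(Bs,Bt)\,\mathrm{har}_j(s)\,\mathrm{har}_k(t)\,ds\,dt,\qquad 0\le j,k<N.\tag{2}$$

### 3.2. Barrier Sets

Let $\lambda_1\le\lambda_2\le\lambda_3$ denote the eigenvalues of a Hessian. We call a closed set $Z$ a *barrier set* if

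$$(\lambda_1+\lambda_2)\big(D^2\phi(x)\big)\le0\tag{3}$$

whenever $\phi$ is $C^2$ near $x\in Z$ and $\phi|_Z$ has a local maximum at $x$. These are the $(2,0)$-sets of White [17]. On a smooth surface $M$ with mean curvature vector $\vec H$,

$$\Delta_M\phi=\operatorname{tr}_{TM}D^2\phi+\langle\vec H,\nabla\phi\rangle .\tag{4}$$

It follows that properly immersed minimal surfaces are barrier sets. So is any solid with smooth boundary along which $\vec H$ vanishes or points into the pore space. Supports of stationary 2-varifolds are barrier sets [17], and so are finite unions of barrier sets.

## 4. Theoretical Guarantee: No Late Births

### 4.1. Loops in a Neighbourhood

**Theorem 4.1.** *Let $Z\subset\mathbb R^3$ be a barrier set that meets every plane. Then $Z$ is connected, and $\pi_1(Z^s)\to\pi_1(Z^t)$ is surjective for all $0<s<t$. If $Z$ is locally path connected, then $\pi_1(Z)\to\pi_1(Z^t)$ is surjective as well.*

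*Proof.* See Appendix A. □

For the two filtrations this gives the following statement.

**Corollary 1.** *Let $Z$ be as in Theorem 4.1, or let it be the image of a connected, properly immersed minimal surface in $\mathbb R^3$. Then*

$$H_1(K_s(Z))\to H_1(K_t(Z))$$

*is surjective for all $0<s<t$.*

*Proof.* See Appendix B. □

The PRF of such a set thus depends only on its larger argument.

### 4.2. A Converse

The vanishing of $H_1(U^t,U^s)$ means that between the radii $s$ and $t$ no components merge and no one-dimensional class is born. Two copies of a set suffice to detect any failure of (3).

**Theorem 4.2.** *Let $Z\subset\mathbb R^3$ be a closed set that meets every plane. The following are equivalent.*

1. *$Z$ is a barrier set.*
2. *For every rigid motion $\Psi$, the set $U=Z\cup\Psi(Z)$ satisfies $H_1(U^t,U^s)=0$ for all $0<s<t$.*

*If $Z$ is a smooth, properly embedded surface, both conditions are equivalent to minimality.*

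*Proof.* See Appendix B. □

## 5. Examples

**The condition on planes:** Two parallel planes form a disconnected barrier set. Hence this condition cannot be omitted from Theorem 4.1.

**The ambient dimension:** For $n\ge4$, a catenoid in $\mathbb R^n$ has bounded height. After scaling it has the form

$$\mathcal C=\{(x',x_n):|x_n|=1-\tau(|x'|)\},$$

where $\tau$ decreases from $1$ at the neck to $0$ at infinity. For small $h>0$ let

$$Z=\{x_n=0\}\ \cup\ \big(\mathcal C+(1+h)e_n\big)\ \cup\bigcup_{j\in\mathbb Z\setminus\{1\}}(\mathcal C+je_n).$$

Consecutive catenoids intersect. So $Z$ is a connected, locally finite union of minimal hypersurfaces, and it meets every hyperplane.

Choose $R$ with $\tau(R)=1/4$. Over a fixed neighbourhood of $\{|x'|\ge R\}$, the region $0<x_n<h+\tau(|x'|)$ misses $Z$. Consider its middle sheet

$$D=\{|x'|\ge R,\ 2x_n=h+\tau(|x'|)\}.$$

There is $c\in(0,1)$, independent of $h$, with $\operatorname{dist}(D,Z)\ge ch$ and $\operatorname{dist}(\partial D,Z)\ge c$. Take $h<c$. Far from the axis, a vertical segment of length less than $2h$ joins two points of $Z$ and crosses $D$ once.

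Intersection with $D$ shows that $H_1(Z^h,Z^{ch})\neq0$. Since $Z^{ch}$ is connected, $H_1(Z^{ch})\to H_1(Z^h)$ is not surjective. The analogue of Theorem 4.1 is therefore false in every higher dimension.

## 6. Application: Feature Vectors of Porous Structures

### 6.1. The Barcode per Unit Cell

Let $M\subset\mathbb R^3$ be a connected, properly embedded minimal surface invariant under a lattice $\Lambda$ of rank three. Assume that $M/\Lambda$ is orientable, of genus $g$. Write $\omega$ for the volume of a cell of $\Lambda$, and put $M_L=M\cap[0,L]^3$.

**Theorem 6.1.** *There are finite numbers $d_1\ge\dots\ge d_{2g-2}>0$, depending on $M$, $\Lambda$, the filtration and the field, with the following properties.*

1. *If $0<s<t$ and $t\notin\{d_i\}$, then*
$$\lim_{L\to\infty}\frac{\omega}{L^3}\,r_{M_L}(s,t)=\#\{i:d_i>t\}.\tag{5}$$
*The same holds for any sets $S_L$ whose Hausdorff distance from $M_L$ tends to zero.*

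2. *With $\sigma_j(d)=\int_0^{\min\{d/B,1\}}\mathrm{har}_j$,*
$$\lim_{L\to\infty}\frac{v(M_L)_{jk}}{L^3}=\frac1\omega\sum_{i=1}^{2g-2}\sigma_j(d_i)\,\sigma_k(d_i).\tag{6}$$

3. *The limits (6) lie in a subspace of $\mathbb R^{N^2}$ of dimension at most $2N-1$, which does not depend on $M$.*

*Proof.* See Appendix C. □

For the value $N=32$ used in [2], the subspace has dimension at most 63 inside $\mathbb R^{1024}$.

### 6.2. Surfaces with the Same Limit

In genus three, the limit (6) depends on only five numbers, however many Haar functions are used. The surfaces vary in families with six parameters.

**Corollary 2.** *Fix the filtration and the field. Arbitrarily small deformations of the gyroid and its lattice contain an uncountable family of pairwise non-similar embedded TPMSs of genus three with the same $\omega,d_1,d_2,d_3,d_4$. These surfaces have the same limit (6) for all $B$ and $N$.*

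*Proof.* See Appendix D. □

## 7. Discussion and Conclusion

On a connected, properly immersed minimal surface in $\mathbb R^3$, enlarging the scale can only destroy one-dimensional classes. For an embedded TPMS as in Section 6, the genus fixes the number of bars per cell. The limiting feature vector is then determined by their death times and the cell volume.

These results concern exact minimal surfaces, and Section 6 concerns large windows. The experiments of [2] use nodal approximations, small windows and 1000 sample points, each of which can introduce late births. For samples we prove convergence of the PRF off the diagonal, but not of the Haar coefficients. Corollary 2 compares deformations of one surface and does not conflict with the classification of nine prescribed types.

For future work, it would be useful to determine which lists $d_1,\dots,d_{2g-2}$ occur, and whether two-dimensional bars separate the surfaces of Corollary 2.

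## Appendix A: Proof of Theorem 4.1

We use four standard facts.

- **(F1)** A noncompact, two-sided minimal surface in a flat three-manifold is stable if and only if it carries a positive solution of $\Delta u=2\kappa u$, where $\kappa\le0$ is its Gauss curvature. The exhaustion proof in [20] does not require completeness.
- **(F2)** On such a stable surface, $|\kappa(p)|\le C\delta^{-2}$ whenever the closed intrinsic $\delta$-ball about $p$ is compact [21].
- **(F3)** A positive harmonic function $h$ on a compact intrinsic $\delta$-ball about $p$ with $\kappa\ge-C\delta^{-2}$ satisfies $|\nabla h(p)|\le C'h(p)/\delta$ [22].
- **(F4)** Properly embedded minimal surfaces with locally uniform curvature bounds subconverge to a minimal lamination, smoothly along its leaves [23, Appendix B].

Fix $t>0$. Let $\pi:W\to Z^t$ be a connected covering of a component of $Z^t$, with the lifted flat metric. The main task is to prove that

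$$\pi^{-1}(Z)\ \text{is connected.}\tag{7}$$

For $x\in\pi^{-1}(Z)$, the ball of radius $t$ about $\pi x$ lies in $Z^t$. It lifts isometrically to the metric ball $\mathbb B(x,t)\subset W$, and these lifted balls cover $W$.

Suppose that $\pi^{-1}(Z)=X\sqcup Y$ with $X,Y$ closed and nonempty. Both sets satisfy (3), since that condition is local. Let $\rho_X,\rho_Y$ be the distances to them in $W$. The open sets $\{\rho_X<t\}$ and $\{\rho_Y<t\}$ cover $W$, so they intersect. Therefore

$$a:=\tfrac12\operatorname{dist}(X,Y)\in[0,t).$$

Fix $b\in(a,t)$ and put

$$F_X=\sqrt{\min\{\rho_X,b\}},\qquad F_Y=\sqrt{\min\{\rho_Y,b\}}.$$

If $\rho_X(q)<t$, then $q$ has a nearest point in $X$. Indeed, the projections of a minimizing sequence subconverge to some $z\in Z$. The corresponding segments from $q$ eventually lie in a single lift of the ball of radius $t$ about $z$, so the subsequence converges in $W$.

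The first lemma is a variant of known convexity properties of distance functions; compare [18, 19].

**Lemma 1.** *The restriction of $F_X$ to any piece of a plane in $W\setminus X$ is superharmonic. The same holds for $F_Y$ on $W\setminus Y$.*

*Proof.* It suffices to check that $\sqrt{\rho_X}$ is superharmonic in the viscosity sense where $0<\rho_X<t$. Let a $C^2$ function $\varphi$ on a plane $\Pi$ touch $\sqrt{\rho_X}$ from below at $q$, and put $\psi=\varphi^2$. Let $x\in X$ be nearest to $q$. In $\mathbb B(x,t)$ write $q-x=\rho n$ with $|n|=1$.

Choose orthonormal bases $e_1,e_2$ of $n^\perp$ and $e_1,e_2'$ of the directions of $\Pi$, with

$$e_2'=\cos\theta\,e_2+\sin\theta\,n,\qquad 0\le\theta\le\pi/2 .$$

Since $\psi$ touches $|\cdot-x|$ from below on $\Pi$, we have $\nabla\psi(q)=\sin\theta\,e_2'$.

For $k>0$ define a linear map by $Te_1=ke_1$, $Te_2=ke_2'$ and $Tn=0$. The function

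$$\phi(x+\xi)=\psi(q+T\xi)-|\rho n+T\xi-\xi|$$

has a local maximum $0$ on $X$ at $x$, and $\nabla\phi(x)=n$. For each $\mu>0$, the function $\phi+\mu\phi^2$ also has a local maximum on $X$ there, with Hessian $D^2\phi+2\mu\,n\otimes n$. Letting $\mu\to\infty$ in (3) gives

$$0\ge\operatorname{tr}_{n^\perp}D^2\phi(x)=k^2\Delta\psi(q)-\frac{(k-1)^2+(k\cos\theta-1)^2}{\rho}.$$

Taking $k=2/(1+\cos\theta)$, we obtain

$$\Delta\psi(q)\le\frac{(1-\cos\theta)^2}{2\rho}\le\frac{|\nabla\psi(q)|^2}{2\psi(q)}.$$

This is the inequality $\Delta\varphi(q)\le0$. □

The second lemma is a Liouville property of the kind used in [12]. We prove the form that we need, using a conformal change of metric as in [20].

**Lemma 2.** *Let $\Sigma$ be a simply connected, stable minimal surface without boundary, immersed in $\mathbb R^3$. Let $w\ge0$ be continuous and superharmonic on $\Sigma$, with $\inf w<m$. Suppose that, for some $\delta>0$, the closed intrinsic $\delta$-ball about each point of $\{w\le m\}$ is compact. Then the immersion is an isometry onto a plane.*

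*Proof.* Take $u>0$ from (F1). It is superharmonic. The surface is conformally either the plane or the unit disc.

In the first case $u$ and $w$ are constant. Thus $\kappa=0$ and $w<m$ everywhere. The surface is complete and totally geodesic, which gives the conclusion.

In the second case write the metric as $\lambda^2|dz|^2$. Since $\Delta\log\lambda=-\kappa$ and $\Delta\log u\le2\kappa$, the function

$$\chi=\log(\lambda^2u)$$

is superharmonic. Comparing $u$ with $\log(1/|z|)$ on $\{1/2\le|z|<1\}$ gives $u\ge c(1-|z|)$ on the disc, for some $c>0$.

Let $w(z_0)\le m$, and choose $|\zeta|=1$ with $z_0=|z_0|\zeta$. By (F2) and (F3), applied to the positive harmonic function $1-\operatorname{Re}(\bar\zeta z)$,

$$\lambda(z_0)^{-1}\le C(1-|z_0|),$$

with $C$ independent of $z_0$. On $\{w\le m\}$, therefore, $\chi$ is bounded below and tends to $+\infty$ as $|z|\to1$. Add a constant so that $\chi\ge0$ on this set.

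For small $\eta>0$, the function $w+\eta\chi$ attains on $\{w\le m\}$ a minimum smaller than $m$. The minimum point lies in a component $O$ of $\{w<m\}$, and the strong minimum principle makes $w+\eta\chi$ constant on $O$. At a boundary point of $O$ inside the disc its value would be at least $m$. Hence $O$ is the whole disc. This contradicts $\chi\to+\infty$. □

**Lemma 3.** *For every path $\gamma$ from $X$ to $Y$ there is a simply connected, stable minimal surface $\Sigma$, immersed in $W$, with the following properties.*

1. *Its image meets $\gamma$.*
2. *On $\Sigma$, the functions $F_X$ and $F_Y$ are superharmonic and at least $\sqrt a$.*
3. *A closed intrinsic ball of $\Sigma$ is compact whenever the corresponding closed ball of $W$ is compact.*

*Proof.* **Smooth obstacles.** Exhaust $W$ by relatively compact open sets $W_j$ containing $\gamma$. The numbers

$$\mu_j=\min_{\overline{W_j}}\max\{F_X,F_Y\}$$

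are positive and decrease to $\sqrt a$. Choose $\eta_j\to0$ with $0<\eta_j<(t-b)/3$ and $6\sqrt{\eta_j}<\mu_j$. We suppress the index on $\eta_j$.

Where $\rho_X<b+2\eta$, convolve $F_X$ with a smooth radial probability density supported in the ball of radius $\eta$. The balls needed are Euclidean balls in $W$. The result equals $\sqrt b$ where $\rho_X>b+\eta$, so it extends to a smooth function $G_X$ on $W$. We have $|G_X-F_X|\le\sqrt\eta$. By Lemma 1,

$$\operatorname{tr}_\Pi D^2G_X\le0\quad\text{for every two-plane }\Pi,\ \text{ wherever }\rho_X>\eta.\tag{8}$$

Define $G_Y$ in the same way. Choose a common regular value

$$c_j\in(\mu_j-3\sqrt\eta,\ \mu_j-2\sqrt\eta),$$

and put $A_X=\{G_X<c_j\}$ and $A_Y=\{G_Y<c_j\}$.

On $\overline{A_X}$ we have $F_X<\mu_j$, and likewise for $Y$. Thus the two closures are disjoint in $\overline{W_j}$. Since $c_j>3\sqrt\eta$, we have $X\subset A_X$, and $\rho_X>4\eta$ outside $A_X$. The same holds for $Y$.

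**A separating surface.** We work in $W_j$, and use the compactness, submodularity and regularity theorems for perimeter [24]. Let $E$ minimize the perimeter $\operatorname{Per}$ in $W_j$ among sets that contain $A_X$ and miss $A_Y$. The set $A_X$ is a competitor of finite perimeter.

Form an open set $O$ by removing from $W_j$ the points of $\overline{A_X}$ where $\nabla G_X=0$ or $\rho_X\le\eta$, and the corresponding points of $\overline{A_Y}$. All removed points lie in $A_X\cup A_Y$.

Let $E'$ be a set of finite perimeter that differs from $E$ only within a compact subset of $O$. Near the closure of $A_X\setminus E'$, the field $\nu=\nabla G_X/|\nabla G_X|$ is smooth, and $\operatorname{div}\nu\le0$ by (8). It is the outer normal on $\partial A_X$. The divergence theorem gives

$$\operatorname{Per}(A_X)-\operatorname{Per}(A_X\cap E')\le\int_{A_X\setminus E'}\operatorname{div}\nu\le0.$$

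By submodularity, $\operatorname{Per}(E'\cup A_X)\le\operatorname{Per}(E')$. The same argument for the complement and $A_Y$ yields

$$\operatorname{Per}(E)\le\operatorname{Per}\big((E'\cup A_X)\setminus A_Y\big)\le\operatorname{Per}(E').$$

So $E$ minimizes perimeter in $O$ without constraint.

Its boundary $\Sigma_j$ misses $A_X\cup A_Y$ and hence lies in $O$. It is therefore a smooth, two-sided, stable minimal surface, properly embedded in $W_j$. It meets $\gamma$, which runs from $A_X$ to $A_Y$. By (4) and (8), the functions $G_X$ and $G_Y$ are superharmonic on $\Sigma_j$. Both are at least $c_j$ there.

**The limit.** By (F2) and (F4), a subsequence of $\Sigma_j$ converges to a minimal lamination of $W$. Let $\Sigma$ be the universal cover of a leaf through a limit point of $\Sigma_j\cap\gamma$. Property 1 is immediate. Property 3 holds because, over a compact subset of $W$, the leaves contain graphs of uniform size about each point.

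Each compact disc in $\Sigma$ is a smooth limit of discs immersed in the surfaces $\Sigma_j$. These discs carry positive solutions from (F1), so $\Sigma$ is stable. Finally, $G_X\to F_X$ and $G_Y\to F_Y$ uniformly, and $c_j\to\sqrt a$. This gives property 2. □

**Proof of Theorem 4.1:** Choose $m$ with $2\sqrt a<m<\sqrt a+\sqrt b$. Take a path $\gamma$ from $X$ to $Y$ whose length $\ell$ satisfies $\sqrt{2\ell}<m$. Let $\Sigma$ be given by Lemma 3, and put $w=F_X+F_Y$. On $\gamma$ we have $w\le\sqrt{2\ell}<m$.

At a point of $\Sigma$ with $w\le m$, both $\rho_X$ and $\rho_Y$ are less than $b$, by property 2. The closed ball of radius $(t-b)/2$ about its image is then compact in $W$. By Lemma 2, $\Sigma$ projects isometrically onto a plane. We take this plane to be $\Pi_0$, where $\Pi_h=\{x_3=h\}$.

Bounded superharmonic functions on a plane are constant, so $\rho_X$ and $\rho_Y$ are constant on $\Sigma$. Since $\Pi_0$ meets $Z$, one of these constants is zero. We may assume that $\rho_X=0$ and $\rho_Y=c\in(0,b)$ on $\Sigma$.

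The slab $\{|x_3|<t\}$ lies in $Z^t$ and lifts to $W$ along $\Sigma$. Identify it with this lift. Within it, $Y$ misses $\{|x_3|<c\}$ and, after a reflection, has a point on $\Pi_c$. For $0\le h<c$, Lemma 1 makes $F_Y$ constant on $\Pi_h$, with value at most $\sqrt{c-h}$. Letting $h\to c$ gives $\Pi_c\subset Y$.

Consequently $X'=X\cap\{0\le x_3\le c\}$ is a closed subset of $\mathbb R^3$ that misses $\Pi_c$. Write $x=(x',x_3)$, and let $h_0\in[0,c)$ be the greatest height on $X'\cap\{|x'|\le3\}$. Every $\Pi_h$ with $h_0<h<c$ meets $Z$, and hence meets $X'$. Thus, for small $\eta\in(0,1)$, the function

$$\phi(x)=e^{x_3}-\eta\log\log|x'|$$

has a maximum greater than $e^{h_0}$ on $X'\cap\{|x'|\ge3\}$.

At the maximum point, $h_0<x_3<c$ and $|x'|>3$. It is therefore a local maximum on $Z$. With $R=|x'|$, the Hessian has eigenvalues

$$-\frac{\eta}{R^2\log R},\qquad \frac{\eta(1+\log R)}{(R\log R)^2},\qquad e^{x_3}.$$

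The first two are the smallest, and their sum is $\eta/(R\log R)^2>0$. This contradicts (3) and proves (7).

Now take $W$ to be a component of $Z^t$. Any two points of $Z$ lie in one such component when $t$ is large, so (7) shows that $Z$ is connected.

Next take $W$ to be the universal cover of $Z^t$. The open set $\pi^{-1}(Z^s)$ is a union of balls centred on the connected set $\pi^{-1}(Z)$. It is therefore path connected, which is equivalent to surjectivity of $\pi_1(Z^s)\to\pi_1(Z^t)$. If $Z$ is locally path connected, the same reasoning applies to $\pi^{-1}(Z)$ itself. □

## Appendix B: Proofs of Corollary 1 and Theorem 4.2

**Proof of Corollary 1:** A nonplanar, connected, properly immersed minimal surface lies in no half-space [10], so it meets every plane. Theorem 4.1 and the nerve theorem give the assertion for $\check C$. For a plane, this assertion is trivial.

The map $H_1(\check C_t)\to H_1(\mathrm{VR}_t)$ is onto because the two complexes have the same edges. Hence $H_1(\check C_s)\to H_1(\mathrm{VR}_t)$ is onto, and this map factors through $H_1(\mathrm{VR}_s)$. □

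**Proof of Theorem 4.2:** If $Z$ is a barrier set, then so is $U$. Theorem 4.1 and the exact sequence of the pair give condition 2.

Conversely, suppose that (3) fails for $\phi$ at the origin. We first arrange that the gradient is nonzero. Subtract a small multiple of $|x|^2$, so that the maximum is strict, the Hessian is invertible, and (3) still fails. The origin is not interior to $Z$. For small $p\notin Z$, the function $\phi(\cdot-p)$ has a local maximum on $Z$ at a point close to the origin and different from $p$. There its gradient is nonzero, and (3) fails.

Move this point to the origin, with the gradient along $e_3$. The horizontal block of the Hessian has positive trace. After diagonalizing it, the implicit function theorem gives $\alpha,\beta$ with $\vartheta=\alpha+\beta>0$ and $R>0$ such that

$$x_3+\alpha x_1^2+\beta x_2^2\le0\qquad\text{for }x\in Z,\ |x|<2R.$$

For $0<\delta<R$ put $\Psi(x)=(x_2,x_1,\delta-x_3)$ and

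$$f(x)=x_3+\alpha x_1^2+\beta x_2^2-\tfrac12\big(\delta+\vartheta|x'|^2\big).$$

On $U\cap\{|x|<R\}$ we then have

$$|f|\ge\tfrac12\big(\delta+\vartheta|x'|^2\big).\tag{9}$$

Shrink $R$, independently of $\delta$, so that $f$ is 2-Lipschitz on $\{|x|<R\}$. Fix a small $\varrho>0$ such that the disc $D=\{f=0,\ |x'|\le\varrho\}$ lies in $\{|x|<R/2\}$ for all small $\delta$. By (9),

$$\operatorname{dist}(D,U)\ge\delta/4,\qquad \operatorname{dist}(\partial D,U)\ge\min\{\varrho/2,\ \vartheta\varrho^2/16\}>\delta$$

when $\delta$ is small.

Intersection with $D$ therefore defines a homomorphism $H_1(U^\delta,U^{\delta/4})\to\mathbb F$. Its value on the segment from $0\in Z$ to $\delta e_3\in\Psi(Z)$ is $\pm1$. Thus condition 2 fails.

Finally, suppose that a smooth surface is not minimal at some point. Write it there as $x_3=k(x')$, with $\nabla k(0)=0$ and $\Delta k(0)<0$. The function $(x_3-k)+\mu(x_3-k)^2$ vanishes on the surface and violates (3) for large $\mu$. □

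## Appendix C: Proof of Theorem 6.1

**The bars.** The ring $\mathcal R=\mathbb F[\Lambda]$ is a domain of Laurent polynomials. The rank of an $\mathcal R$-module means its dimension after tensoring with the fraction field. For a $\Lambda$-invariant set $S$, let $\bar r_S(s,t)$ be the rank of the image of $H_1(K_s(S))\to H_1(K_t(S))$. By Corollary 1,

$$\bar r_M(s,t)=\operatorname{rank}_{\mathcal R}H_1(K_t(M))=:\beta(t),$$

and $\beta$ is nonincreasing.

By periodicity, $M$ has a tubular neighbourhood of uniform width. Hence, for small $t$, the modules $H_1(\check C_t(M))$ and $H_1(\check C_{2t}(M))$ are naturally isomorphic to $H_1(M)$. By (1), the surjection $H_1(\check C_t(M))\to H_1(\mathrm{VR}_t(M))$ is then also injective.

A triangulation of $M/\Lambda$ lifts to a free $\mathcal R$-complex of Euler characteristic $2-2g$. The module $H_0(M)=\mathbb F$ has rank zero, and $H_2(M)=0$ because $M$ is connected and noncompact. So $\beta(t)=2g-2$ for small $t$.

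For large $t$ we have $M^{t/2}=\mathbb R^3$, and hence $\beta(t)=0$. Thus $\beta(t)=\#\{i:d_i>t\}$ away from its jumps, for $2g-2$ finite positive numbers $d_i$.

**Periodic point sets.** We need an elementary case of the approximation in [15]. Put $\Lambda_L=\Lambda\cap[0,L]^3$. Suppose a matrix over $\mathcal R$ has $q$ columns and rank $k$. Its restriction to vectors supported in $\Lambda_L$ has rank

$$k|\Lambda_L|+O(L^2)\tag{10}$$

over $\mathbb F$. The lower bound comes from the translates of $k$ independent columns. For the upper bound, take $q-k$ independent kernel vectors over $\mathcal R$. Each has $|\Lambda_L|-O(L^2)$ translates supported in $\Lambda_L$, and all these translates are independent over $\mathbb F$.

Let $P\subset M$ be $\Lambda$-invariant, finite modulo $\Lambda$, and $\varepsilon$-dense. Form $P_L$ from $P\cap[0,L]^3$ by adding a maximal $\varepsilon$-separated subset of the points of $M_L$ within $\varepsilon$ of the boundary of the cube. Then $P_L$ is $\varepsilon$-dense in $M_L$. The number of its points in a unit ball is bounded independently of $L$.

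For finite complexes $K\subset K'$, the rank of $H_1(K)\to H_1(K')$ equals

$$\dim C_1(K)-\operatorname{rank}\partial_1^K-\operatorname{rank}\partial_2^{K'}+\operatorname{rank}\big(\partial_2^{K'}\bmod C_1(K)\big).$$

The same formula computes $\bar r_P$ over the fraction field. For fixed $s,t,\varepsilon$, the matrices for $P_L$ differ in $O(L^2)$ columns from the restrictions in (10). Since $|\Lambda_L|=L^3/\omega+O(L^2)$,

$$r_{P_L}(s,t)=\bar r_P(s,t)\,L^3/\omega+O(L^2).\tag{11}$$

**Pointwise convergence.** Nearest-point maps give $2\varepsilon$-interleavings between the filtrations of $P_L$ and $M_L$, and between those of $P$ and $M$ [3]. The latter can be chosen $\Lambda$-equivariant. When $4\varepsilon<s$ and $8\varepsilon<t-s$, these interleavings and (11) give

$$\beta(t+4\varepsilon)\le\liminf_{L\to\infty}\frac{\omega\,r_{M_L}(s,t)}{L^3}\le\limsup_{L\to\infty}\frac{\omega\,r_{M_L}(s,t)}{L^3}\le\beta(t-4\varepsilon).$$

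Letting $\varepsilon\to0$ proves (5). One further interleaving proves it for $S_L$.

**Haar coefficients.** To integrate (5) we need a bound that is uniform near the diagonal. For either filtration,

$$r_{M_L}(s,t)\le\dim H_1\big((M_L)^{s/2}\big).$$

For $s\le B$, cover $(M_L)^{s/2}$ by $O(L^3)$ of the open cubes $z+(-1,1)^3$ with $z\in\mathbb Z^3$. Consider its intersections with one or two of these cubes. After translation by $\Lambda$, each has the form $Q\cap(M\cap Q')^{s/2}$, where $Q,Q'$ are axis-parallel boxes in a fixed bounded region.

The surface $M$ is real analytic, so these sets belong to one bounded subanalytic family. By Hardt's triviality theorem, such a family has finitely many homeomorphism types, each with finite Betti numbers [25]. For an open cover, Mayer–Vietoris gives

$$b_1\Big(\bigcup_iO_i\Big)\le\sum_ib_1(O_i)+\sum_{i<j}b_0(O_i\cap O_j).$$

Each cube meets boundedly many others. Hence $\widetilde r_{M_L}\le CL^3$ on $(0,B]^2$ for $L\ge1$.

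By (5), $\omega L^{-3}\widetilde r_{M_L}$ converges almost everywhere to $\sum_i\mathbf 1_{[0,d_i]}(s)\mathbf 1_{[0,d_i]}(t)$. Dominated convergence in (2) gives (6).

**The subspace.** The first $N$ Haar functions span the same space as the indicators of the $N$ consecutive intervals $I_k$ of length $1/N$. Pairing with these indicators, a bar $[0,d]$ has coefficients $c_jc_k$, where $c_k=|I_k\cap[0,d/B]|$.

For $j<k$ we have $c_jc_k=c_k/N$. Thus the entries of each summand in (6), in these coordinates, depend only on $\max\{j,k\}$ off the diagonal. Matrices with this property form a space of dimension $N+(N-1)$. □

## Appendix D: Proof of Corollary 2

Let $M$ be the gyroid, with the lattice $\Lambda$ for which its genus is three. Its Jacobi fields on $M/\Lambda$ all come from translations [26, Remark 1.2]. By [26, Theorem 3.3], every nearby flat metric on the torus admits a nearby minimal embedding, depending continuously on the metric in $C^{2,\alpha}$.

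Parametrize these metrics by the lattices $A\Lambda$, where $A$ ranges over a small closed ball $\mathcal B$ about the identity in the six-dimensional space of symmetric matrices. Extending the deformations over a tubular neighbourhood, we can write the resulting surfaces as $M_A=\Phi_A(M)$. Here $\Phi_A$ is a diffeomorphism of $\mathbb R^3$, continuous in $A$ in the $C^1$ topology, and

$$\Phi_A(x+l)=\Phi_A(x)+Al\qquad(l\in\Lambda).$$

The equivariant map $\Phi_{A'}\Phi_A^{-1}$ is $k$-bi-Lipschitz, with $k\to1$ as $A'\to A$. It sends $K_t(M_A)$ into $K_{kt}(M_{A'})$, and its inverse sends that complex into $K_{k^2t}(M_A)$. The composite is the inclusion. By Corollary 1,

$$\beta_A(k^2t)\le\beta_{A'}(kt),$$

and the same holds with $A$ and $A'$ exchanged. Thus $k^{-1}\le d_i(A')/d_i(A)\le k$, and the map

$$\mathcal B\to\mathbb R^5,\qquad A\mapsto(\omega,d_1,d_2,d_3,d_4)$$

is continuous.

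Hurewicz's theorem states that a continuous map from a compact metric space of dimension six to $\mathbb R^5$ has a fibre of dimension at least one [27, Theorem VI 7]. Such a fibre is uncountable.

It remains to show that each similarity class meets this fibre in a countable set. The translation group of a surface $M_{A_0}$ is discrete. Otherwise it would contain a line, and the connected minimal surface would be a plane.

A similarity from $M_A$ to $M_{A_0}$ takes the image under $A$ of a fixed basis of $\Lambda$ to a triple in this countable group. The triple determines the Gram matrix of that basis up to scale, and the common value of $\omega$ fixes the scale. The Gram matrix determines the positive definite symmetric matrix $A$. Hence the fibre contains uncountably many similarity classes, and (6) gives them the same limiting feature vector. □
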